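\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,natbib,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\SX{\mathcal X}
\def\tO{\widetilde O}
\def\op{\mathrm{op}}
\def\eps{\epsilon}
\def\qed{\hfill$\square$}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Priority Factors for Lexicographic\\ Generalized Low-Rank Matrix Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers generalized linear bandits with $m$ ranked objectives, each determined by an unknown $d_1\times d_2$ matrix of rank at most $r$. The regret bound of Xue, Cheng, Jing, Li and Qiu (2026) for objective $i$ carries the factor $W_i\sqrt m$, where $W_i=1+w+\cdots+w^{i-1}$ and $w$ measures the conflict between objectives. Under the same assumptions, and still with online estimator updates, we reduce this factor to
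\[
\Gamma_i=W_i\sqrt{\min\{\max\{1,i/W_i\},\,d_1d_2/k\}},\qquad k=(d_1+d_2)r-r^2 .
\]
The dependence on $m$ becomes logarithmic, and $\Gamma_i=W_i$ when $w\ge1$. A lower bound shows that $\Gamma_i$ is optimal up to logarithms. We also address the cost of subspace estimation, which dominates the earlier bound in high dimension. If all rank-one arms of some constant norm are available and the parameters are well conditioned, adaptive probing gives the optimal rate $\tO(\Gamma_ik\sqrt T)$ for long horizons, provided that $w\ge2$ or $i$ is bounded. For arbitrary arm sets, a batch method attains $\tO(W_i\sqrt{d_1d_2kT})$ with no exploration or singular-value assumption. In that generality the rate $k\sqrt T$ is impossible: one rank-one objective on $n\times n$ arms can force regret $\widetilde\Omega(n^{5/4}\sqrt T)$.
\end{abstract}

\section{Introduction}
In a bandit problem, a learner acts repeatedly and sees only the outcome of the action it took. When an action pairs two objects, such as a customer and a product, it is described by a matrix $X\in\R^{d_1\times d_2}$. Generalized low-rank matrix bandits model its mean reward as $\mu(\langle X,\Theta^*\rangle)$, with a known link $\mu$ and an unknown $\Theta^*$ of rank $r$ \citep{Jun19,Lu21,Kang22}. Writing $d=d_1+d_2$, the parameter has $k=dr-r^2$ degrees of freedom, far fewer than its $p=d_1d_2$ entries.

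Decisions are often judged by several criteria with a fixed order of importance. \citet{Xue26} brought such lexicographic preferences to the low-rank model. For objective $i$ out of $m$, the proof of their main theorem gives the regret bound
\begin{equation}\label{eq:old}
\tO\Big(W_i\sqrt m\,\Big(k+\frac{\sqrt{Mdr}}{D_{rr}}\Big)\sqrt T\Big),\qquad W_i=1+w+\cdots+w^{i-1}.
\end{equation}
Here $w$ is a trade-off parameter, $M$ bounds the score moments of an exploration distribution, and $D_{rr}$ bounds the $r$-th singular values from below. The theorem is stated as $\tO(W_i\sqrt m\,dr\sqrt T)$, using the condition $\sqrt{Mdr}/D_{rr}\lesssim dr$ in the last step of the proof. Matching lower bounds were left open.

Two features of \eqref{eq:old} call for improvement. First, every objective pays $\sqrt m$, so adding unimportant objectives weakens the guarantee for the most important one. Second, the term with $M$ is always at least of order $\sqrt{pkr}$, which is much larger than $k$ in high dimension (see \eqref{eq:M}). This leads us to ask:
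\begin{center}
\textit{What must each priority level cost, and when is the rate $k\sqrt T$ attainable?}
\end{center}

Our answer uses the quantities
\begin{equation}\label{eq:Gamma}
\chi_i=\min\{\max\{1,i/W_i\},\,p/k\},\qquad \Gamma_i=W_i\sqrt{\chi_i}.
\end{equation}
The contributions are the following.
\begin{itemize}
\item \textbf{Improved regret guarantee.} Our online algorithm \textsc{Pair-LowGLM} satisfies \eqref{eq:old} with $\Gamma_i$ in place of $W_i\sqrt m$, under the same assumptions (Theorem~\ref{thm:main}). We always have $\Gamma_i\le W_i\sqrt i$. The whole factor $\sqrt m$ is saved when $i=1$ or $w\ge1$.
\item \textbf{Matching lower bound.} The factor $\Gamma_i$ is optimal up to logarithms, jointly in $i$, $w$ and the dimensions (Theorem~\ref{thm:lower}).
\item \textbf{Cheaper exploration, or none.} With rank-one probes, we lower the cost of subspace estimation to $\tO(k\sqrt T)$ for well-conditioned parameters (Theorem~\ref{thm:probe}). With no exploration assumption, a batch method improves \eqref{eq:old} by a factor of order at least $\sqrt{mr}$ (Theorem~\ref{thm:batch}).
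\item \textbf{A limit on low-rank gains.} On general arm sets, regret $\tO(k\sqrt T)$ is unattainable even for $m=r=1$ (Theorem~\ref{thm:rankone}). Hence the second term in \eqref{eq:old} cannot simply be deleted.
\end{itemize}

\section{Related Work}
We discuss the two closest lines of research and identify the ideas we borrow.

\paragraph{Matrix Bandits.}
\citet{Jun19} proposed estimating the singular subspaces first and then penalizing their complement. \citet{Kang22} did so for generalized linear rewards with a Stein-type estimator. \citet{Jang24} optimized the exploration design, and noted that the constants of \citet{Kang22} depend on the dimension. These methods explore nonadaptively. Covering arguments give $\tO(\sqrt{d^3rT})$ regret on arbitrary arm sets, and the known lower bound is $\Omega(dr\sqrt T)$ \citep{Lu21}; see also \citet{Jang21}. Theorem~\ref{thm:batch} carries the covering idea over to ranked objectives. To our knowledge, Theorem~\ref{thm:rankone} is the first lower bound polynomially above $dr\sqrt T$. Its truncated change of measure is in the spirit of \citet{Sim18}.

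\citet{LH21} and \citet{Huang21} showed that adaptive exploration saves a power of $d$ for special arm sets, such as the unit ball. Our probing stage uses their insight, but allows the arm set to contain arbitrary further arms. The recent bounds of \citet{Liu26} concern a different model, with a fresh random menu of arms in every round.

\paragraph{Multi-Objective Bandits.}
Lexicographic regret has been studied for finitely many arms \citep{HT21} and for linear rewards \citep{Xue25a}, where all objectives share one feature space. For Lipschitz bandits, \citet{Xue25b} obtained the factor $W_i$ and a lower bound that matches in the trade-off parameter. \citet{Xue26b} treat identification rather than regret. The closest work is \citet{Xue26}. We keep its model, anisotropic regularization and online Newton updates; the last go back to \citet{Hazan07} and \citet{Jun17}. We change how arms are selected and eliminated.

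Our proof of Theorem~\ref{thm:lower} uses the difficulty of estimating the optimal value of a linear bandit. \citet{Mei26} established this difficulty on the cube with Gaussian noise, using the moment-matching priors of \citet{CL11}. We prove a variant for bounded noise and a larger arm set. The new part is its embedding into many conflicting low-rank objectives, which yields $\Gamma_i$.

\section{Preliminaries}
This section recalls the model of \citet{Xue26} and collects the tools we need.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|x\|_V^2=x^\top Vx$. The lowercase letters $x,z,\theta$ stand for the vectorizations of $X,Z,\Theta$. If $\widehat U$ has orthonormal columns, $\widehat U_\perp$ completes it to an orthogonal matrix. A maximum over the empty set is $0$, and $w^0=1$. Note that $r\max\{d_1,d_2\}\le k\le\min\{dr,p\}$. The notation $\tO$ hides logarithms and the constants $S,U,R,c_\mu,L_\mu$ below. In upper bounds, $C$ may depend on these constants.

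\paragraph{Learning Model.}
In round $t\in[T]$ the learner picks $X_t$ from a fixed compact set $\SX\subset\R^{d_1\times d_2}$ and observes
\[
y_{t,i}=\mu_i(\langle X_t,\Theta_i^*\rangle)+\eta_{t,i},\qquad i\in[m].
\]
Each $\eta_{t,i}$ has mean zero given $X_t$ and the past. The noise coordinates may be dependent.

\paragraph{Lexicographic Preference and Regret.}
Let $X_*$ be an arm whose vector of means is largest in lexicographic order. Gaps and regrets are
\[
\Delta_i(X)=\mu_i(\langle X_*,\Theta_i^*\rangle)-\mu_i(\langle X,\Theta_i^*\rangle),\qquad R_i(T)=\sum_{t=1}^T\Delta_i(X_t).
\]
The first five assumptions are in force throughout, and their constants are known to the learner.

\begin{assume}[Rank]\label{a:rank}
Every $\Theta_i^*$ has rank at most $r\le\min\{d_1,d_2\}$.
\end{assume}
\begin{assume}[Norms]
We have $\|\Theta_i^*\|_F\le S$ for all $i$, and $\|X\|_F\le1$ on $\SX$.
\end{assume}
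\begin{assume}[Links]
On $[-S,S]$, each $\mu_i$ is $C^1$ and $0<c_\mu\le\mu_i'\le L_\mu$.
\end{assume}
\begin{assume}[Rewards and noise]
We have $|\mu_i|\le U$ on $[-S,S]$, and $|\eta_{t,i}|\le R$.
\end{assume}
\begin{assume}[Trade-off]\label{a:trade}
For some $w\ge0$, all $X\in\SX$ and all $i\in[m]$, we have $-\Delta_i(X)\le w\max_{j<i}\Delta_j(X)$.
\end{assume}
For $i=1$, the last condition says that $\Delta_1\ge0$, which holds automatically.

\paragraph{Auxiliary Tools.}
Subspace estimation needs a known number $D_{rr}>0$ with $\sigma_r(\Theta_i^*)\ge D_{rr}$ for all $i$. We include this requirement in each of the next two assumptions. The first is that of \citet{Kang22} and \citet{Xue26}.

\begin{assume}[Exploration distribution]\label{a:stein}
Some distribution on $\SX$ has pairwise independent rows or columns, and has entrywise densities $p_{ab}$ whose scores $-p_{ab}'/p_{ab}$ have second moment at most $M$.
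\end{assume}
\begin{assume}[Rank-one probes]\label{a:probe}
For some $\rho>0$, we have $\rho uv^\top\in\SX$ for all unit vectors $u,v$. Each $\mu_i'$ is Lipschitz, with a constant that we also hide in $\tO$ and $C$.
\end{assume}

If $\SX$ contains the centered Frobenius ball of radius $\rho$, both conditions on $\SX$ hold. For Assumption~\ref{a:stein}, take independent entries with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, where $a=\rho/\sqrt p$. This gives $M=\pi^2p/\rho^2$.

The value of $M$ cannot be small. Stein's identity, on which the estimator of \citet{Kang22} rests, says that the product of an entry and its score has mean $1$. By Cauchy--Schwarz, $1\le M\,\E X_{ab}^2$, and summing over entries gives $M\ge p$. Since $D_{rr}\le S/\sqrt r$,
\begin{equation}\label{eq:M}
\sqrt{Mdr}/D_{rr}\ \ge\ \sqrt{pkr}/S .
\end{equation}

We use two standard inequalities. Let $a_t$ be determined by $X_t$ and the past, and fix $i$ and $\lambda>0$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$,
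\begin{equation}\label{eq:mart}
\sum_{s\le t}\eta_{s,i}a_s\le\frac{\lambda R^2}2\sum_{s\le t}a_s^2+\frac{\log(1/\delta)}\lambda\qquad\text{for all }t.
\end{equation}
If $V_1\succeq I$, $\|x_t\|_2\le1$ and $V_{t+1}=V_t+x_tx_t^\top$, then \citep[Lemma~11]{AY11}
\begin{equation}\label{eq:ell}
\sum_{s\le t}\|x_s\|^2_{V_s^{-1}}\le2\log\frac{\det V_{t+1}}{\det V_1}.
\end{equation}
Put $\ell=1+\log(1+T)$. For $V_1=I_p$ and $t\le T$, the right side is at most $2p\ell$.

\section{Algorithms}
We first describe two ways to estimate subspaces. We then introduce a pairwise filter, in a batch method that needs no subspaces. Finally we combine the two ingredients in our main, online method.

\subsection{Objective-Specific Subspace Estimation}
A \emph{warm start} of length $T_1$ and accuracies $S_{\perp,1}\le\dots\le S_{\perp,m}$ plays $T_1$ rounds. It returns $\widehat U_i\in\R^{d_1\times r}$ and $\widehat V_i\in\R^{d_2\times r}$ with orthonormal columns such that, with probability at least $1-\delta$,
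\begin{equation}\label{eq:tail}
\|\widehat U_{i,\perp}^\top\Theta_i^*\widehat V_{i,\perp}\|_F\le S_{\perp,i}\qquad\text{for all }i\in[m].
\end{equation}
The following is Lemma~3 of \citet{Xue26}, which is based on Theorem~4.1 of \citet{Kang22}. We use it only to derive \eqref{eq:new}.

\begin{lem}[Stein warm start]\label{lem:stein}
Under Assumptions~\ref{a:rank}--\ref{a:stein}, Algorithm~1 of \citet{Xue26}, run for $T_1$ rounds, is a warm start with $S_{\perp,i}=CA/T_1$, where $A=Mdr\log(md/\delta)/D_{rr}^2$.
\end{lem}

Under Assumption~\ref{a:probe} we can concentrate the measurements on the relevant directions. Extend $\mu_i$ affinely to a $C^1$ bijection of $\R$. To \emph{probe} $u^\top\Theta_i^*v$ with $n$ samples, play $\rho uv^\top$ for $n$ rounds and return $\mu_i^{-1}(\bar y_i)/\rho$, where $\bar y_i$ is the average reward of objective $i$. For a sufficiently large constant $C_0$, let
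\[
\iota=\log\frac{12mp}\delta,\quad \kappa=\frac1{\rho^2\sqrt r\,D_{rr}},\quad n_0=\Big\lceil\frac{C_0d\iota}{\rho^2D_{rr}^2}\Big\rceil,\quad n_i=\Big\lceil r\iota+\frac{\sqrt{\kappa T}}i\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{Subspace Estimation by Probing}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Probe every matrix entry with $n_0$ samples, shared by all objectives, to obtain $\widetilde\Theta_1,\dots,\widetilde\Theta_m$
\FOR{$i=1,\dots,m$}
\STATE Let $\widetilde U_i,\widetilde V_i$ hold the top $r$ left and right singular vectors of $\widetilde\Theta_i$
\STATE Probe each entry of $\Theta_i^*\widetilde V_i$ and of $\widetilde U_i^\top\Theta_i^*$ with $n_i$ new samples
\STATE Choose $\widehat U_i$ whose span contains the columns of the first estimate, and $\widehat V_i$ whose span contains the rows of the second
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Exploration-Free Batch Method: \textsc{Pair-Net}}
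Both methods maintain a candidate set $\SX_t$, with $\SX_1=\SX$, together with predictions $\hat y_{t,i}(X)=\mu_i(x^\top\hat\theta_{t,i})$ and confidence widths $c_{t,i}(X)$. For two arms $X,Z$, put $e_j=c_{t,j}(X)+c_{t,j}(Z)$. We say that $X$ \emph{withstands} $Z$ if
\begin{equation}\label{eq:test}
\hat y_{t,i}(Z)-\hat y_{t,i}(X)-e_i\le w\max_{j<i}\big\{\hat y_{t,j}(X)-\hat y_{t,j}(Z)+e_j\big\}\qquad\text{for all }i\in[m].
\end{equation}
This tests the inequality of Assumption~\ref{a:trade} with $X$ in the role of $X_*$. The next candidate set is
\begin{equation}\label{eq:filter}
\SX_{t+1}=\{X\in\SX_t: X\text{ withstands every }Z\in\SX_t\}.
\end{equation}
This set is compact. If it is empty, we keep $\SX_t$. The filter of \citet{Xue26} uses the largest width over all objectives as a common tolerance. In \eqref{eq:test}, each objective keeps its own width.

For \textsc{Pair-Net}, let $\mathcal N$ be a $1/T$-net of $\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_F\le S\}$ in Frobenius norm, contained in this set. Rank-$r$ matrices of unit norm have an $\eps$-net of size $(9/\eps)^{(d+1)r}$ \citep[Lemma~3.1]{CP11}, so we can take $\log|\mathcal N|=\tO(k)$. Set
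\[
\hat\theta_{t,i}\in\argmin_{\theta\in\mathcal N}\sum_{s<t}\big(y_{s,i}-\mu_i(x_s^\top\theta)\big)^2,\qquad V_{t,0}=I+\sum_{s<t}x_sx_s^\top,\qquad c_{t,i}(X)=\beta\|x\|_{V_{t,0}^{-1}},
\]
where $\beta^2=L_\mu^2\big[4S^2+c_\mu^{-2}\big(3L_\mu^2+16R^2\log(2m|\mathcal N|/\delta)\big)\big]$. In each round the method plays an arm of $\SX_t$ with the largest width and applies \eqref{eq:filter}.

\begin{thm}\label{thm:batch}
Under Assumptions~\ref{a:rank}--\ref{a:trade}, with probability at least $1-\delta$, \textsc{Pair-Net} satisfies, for all $i\in[m]$,
\[
R_i(T)\le2U+4W_i\beta\sqrt{2p\ell T}=\tO\big(W_i\sqrt{pkT}\big).
\]
\end{thm}
\begin{rem}\textnormal{
By \eqref{eq:M}, this improves \eqref{eq:old} by a factor of order at least $\sqrt{mr}$ for every admissible $M$ and $D_{rr}$. For $m=1$ it recovers the rate of \citet{Lu21}. Like their covering method, it takes exponential time.}
\end{rem}

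\subsection{Lexicographic Online Method: \textsc{Pair-LowGLM}}
After a warm start, we restart the round counter. Let $Q_i$ be the orthogonal projector of $\R^p$, of rank $p-k$, with $\|Q_ix\|_2=\|\widehat U_{i,\perp}^\top X\widehat V_{i,\perp}\|_F$. With $V_{t,0}$ as above, define
\begin{gather*}
V_{t,i}=V_{t,0}+\frac TkQ_i,\qquad c_{t,i}(X)=\beta_i\|x\|_{V_{t,i}^{-1}},\\
\beta_i^2=L_\mu^2\Big[S^2+\frac TkS_{\perp,i}^2+\frac{2(2U+R)^2}{c_\mu^2}\Big(k\ell+\log\frac m\delta\Big)\Big].
\end{gather*}
The algorithm plays the candidate with the largest score
\begin{equation}\label{eq:score}
s_t(X)=\frac kp\|x\|^2_{V_{t,0}^{-1}}+\sum_{j=1}^m\frac1j\|x\|^2_{V_{t,j}^{-1}}.
\end{equation}
The weights $1/j$ favor high priorities and have logarithmic total mass. The first term exploits the fact that all $m$ subspaces lie in one space of dimension $p$. Each estimator is updated from the latest observation alone:
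\begin{equation}\label{eq:ons}
\hat\theta_{t+1,i}=\argmin_{\|\theta\|_2\le S}\ \frac{c_\mu}2\|\theta-\hat\theta_{t,i}\|^2_{V_{t+1,i}}+\big(\hat y_{t,i}(X_t)-y_{t,i}\big)x_t^\top\theta .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Pair-LowGLM}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run a warm start; set $\SX_1=\SX$ and $\hat\theta_{1,i}=0$ for all $i$
\FOR{$t=1,\dots,T-T_1$}
\STATE Play $X_t\in\argmax_{X\in\SX_t}s_t(X)$ and observe $y_t$
\STATE Form $\SX_{t+1}$ by \eqref{eq:filter}
\STATE Update the design matrices, and update the estimators by \eqref{eq:ons}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:rank}--\ref{a:trade}, run Algorithm~\ref{alg:main} with any warm start. With probability at least $1-2\delta$, for all $i\in[m]$,
\begin{equation}\label{eq:general}
R_i(T)\le2U(T_1+1)+4\Gamma_i\beta_i\sqrt{2k\ell(2+\log m)T}
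=\tO\big(T_1+\Gamma_i(k\sqrt T+S_{\perp,i}T)\big).
\end{equation}
In particular, under Assumptions~\ref{a:rank}--\ref{a:stein}, the Stein warm start with $T_1=\lceil\sqrt{AT}\rceil$ gives
\begin{equation}\label{eq:new}
R_i(T)=\tO\Big(\Gamma_i\Big(k+\frac{\sqrt{Mdr}}{D_{rr}}\Big)\sqrt T\Big).
\end{equation}
\end{thm}
\begin{rem}\textnormal{
Under the scaling condition of \citet{Xue26}, the bound \eqref{eq:new} reads $\tO(\Gamma_i\,dr\sqrt T)$, against their $\tO(W_i\sqrt m\,dr\sqrt T)$. For $w=0$ the factor is $\sqrt{\min\{i,p/k\}}$, and for $w\ge1$ it is $W_i$. The estimator updates still cost $O(T)$ in total for fixed dimensions. Both algorithms presuppose optimization over the candidate set. On a finite set, our filter takes $O(m|\SX_t|^2)$ comparisons per round, whereas theirs takes $O(m|\SX_t|)$.}
\end{rem}

Probing removes the large second term of \eqref{eq:new}.

\begin{thm}\label{thm:probe}
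Under Assumptions~\ref{a:rank}--\ref{a:trade} and~\ref{a:probe}, run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:probe} as its warm start. With probability at least $1-2\delta$, for all $i\in[m]$,
\[
R_i(T)=\tO\Big(i\,\Gamma_i\,k\sqrt{\kappa T}+\frac{pd}{\rho^2D_{rr}^2}+mkr\Big).
\]
If $w\ge2$, the leading factor $i$ can be omitted.
\end{thm}
\begin{rem}\textnormal{
Suppose that $d_1\asymp d_2$, that $\SX$ contains a centered ball of constant radius, and that $D_{rr}\asymp r^{-1/2}$. Then $\kappa=O(1)$, and the first objective has leading regret $\tO(dr\sqrt T)$. In the same setting, \eqref{eq:old} is $\tO(\sqrt m\,d^{3/2}r\sqrt T)$, and the covering bound is $\tO(d^{3/2}\sqrt{rT})$. The gain is thus polynomial in $d$ even for a single objective.}
\end{rem}

\section{Lower Bounds}
Let $4r\le d_1\le d_2$. Let $\mathcal C$ be the class of instances that satisfy Assumptions~\ref{a:rank}--\ref{a:trade} with identity links and $S=U=R=2$, that have $\sigma_r(\Theta_i^*)\ge r^{-1/2}$ for all $i$, and whose arm set contains the centered Frobenius ball of radius $1/8$. These instances also satisfy Assumptions~\ref{a:stein} and~\ref{a:probe}, with $M=O(p)$ and $\kappa=64$.

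A learner can favor any single objective by ignoring the rest, so a lower bound must involve several objectives. We consider guarantees that respect the priorities, in the sense that they are nondecreasing in $i$.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<B_1\le\dots\le B_m$, and suppose that a policy has $\E R_j(T)\le B_j$ for all $j$ on every instance of $\mathcal C$. If $T\ge C(\Gamma_ik)^6$, then
\[
B_1B_i\ge\frac{c\,\Gamma_ik^2T}{\log^4k}.
\]
If in addition $\chi_i\ge16$, then $B_i\ge c\,\Gamma_ik\sqrt T/\log^2k$. Both claims hold even if the policy is told the column space of every $\Theta_j^*$.
\end{thm}
\begin{rem}\textnormal{
Thus $B_1=\widetilde\Omega(k\sqrt T)$, and attaining this rate forces $B_i=\widetilde\Omega(\Gamma_ik\sqrt T)$. Taking $\delta=1/T$, our upper bounds match for long horizons in three settings.
(a) With known column spaces, \eqref{eq:general} applies with $T_1=S_{\perp,i}=0$ and matches for every $i$ and $w$.
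(b) With unknown subspaces, Theorem~\ref{thm:probe} matches on $\mathcal C$ when $w\ge2$ or $i$ is bounded.
(c) Under Assumptions~\ref{a:rank}--\ref{a:trade} alone, Theorem~\ref{thm:batch} matches when $i/W_i\ge p/k\ge16$.
We do not claim that the second term of \eqref{eq:new} is optimal.}
\end{rem}

The last theorem shows that some cost for unknown subspaces is unavoidable.

\begin{thm}\label{thm:rankone}
Let $m=r=1$, $d_1=d_2=n\ge2$ and $n^3\le T\le e^{n/128}$. There is an arm set on which every policy has, for some instance satisfying Assumptions~\ref{a:rank}--\ref{a:stein} with the identity link, $S=U=1$ and $R=2$,
\[
\E R_1(T)\ge c\,(n/\log T)^{5/4}\sqrt T ,
\]
where $c>0$ is an absolute constant.
\end{thm}
\begin{rem}\textnormal{
Here $k=2n-1$. Taking $T$ polynomial in $n$ shows that no bound $\tO(k\sqrt T)$ holds uniformly in $M$ and $D_{rr}$. This is consistent with \eqref{eq:old} and \eqref{eq:new}, because these instances have large $M$ and small $D_{rr}$.}
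\end{rem}

\section{Conclusion and Future Work}
We replaced the priority factor $W_i\sqrt m$ by $\Gamma_i$, kept the estimator updates online, and proved that $\Gamma_i$ is optimal up to logarithms. We also showed that the rate $k\sqrt T$ is attainable with rank-one probes and well-conditioned parameters, but not in general.

Two gaps remain. For one rank-one objective on arbitrary $n\times n$ arms, the minimax regret lies between $n^{5/4}\sqrt T$ and $n^{3/2}\sqrt T$, up to logarithms. For $w<2$, we do not know whether the extra factor $i$ in Theorem~\ref{thm:probe} can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:batch}}
\paragraph{Proof roadmap.}
We analyze the filter for arbitrary valid widths, check that the widths of \textsc{Pair-Net} are valid, and sum over rounds.

\paragraph{Step 1: The pairwise filter.}
Call the widths \emph{valid} if $|\hat y_{t,i}(X)-\mu_i(\langle X,\Theta_i^*\rangle)|\le c_{t,i}(X)$ for all $t$, $i$ and $X\in\SX$.

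\begin{lem}\label{lem:chain}
If the widths are valid, then $X_*\in\SX_t$ for all $t$. Moreover, for every $X\in\SX_{t+1}$ and $i\in[m]$, there are indices $i=j_0>j_1>\dots>j_h=1$ such that
\[
|\Delta_i(X)|\le2\sum_{l=0}^hw^l\big(c_{t,j_l}(X)+c_{t,j_l}(X_*)\big).
\]
\end{lem}
\paragraph{Proof.}
Take $X=X_*$ in \eqref{eq:test}. The left side is at most $-\Delta_i(Z)$, and the right side is at least $w\max_{j<i}\Delta_j(Z)$. By Assumption~\ref{a:trade}, $X_*$ withstands every arm and is never removed.

If $X\in\SX_{t+1}$, then $X$ and $X_*$ withstand each other. Put $e_j=c_{t,j}(X)+c_{t,j}(X_*)$ and
\[
G_j=|\hat y_{t,j}(X)-\hat y_{t,j}(X_*)|+e_j\ge|\Delta_j(X)|.
\]
The two tests together give $G_i\le2e_i+w\max_{j<i}G_j$. Iterate this inequality, taking $j_{l+1}$ to be a maximizer of $G_j$ over $j<j_l$. \qed

\paragraph{Step 2: Confidence bound.}
Fix $i$. For $\theta\in\mathcal N$, let $b_s(\theta)=\mu_i(x_s^\top\theta)-\mu_i(x_s^\top\theta_i^*)$. The squared loss of $\theta$ exceeds that of $\theta_i^*$ by $\mathcal L_t(\theta)=\sum_{s<t}(b_s(\theta)^2-2\eta_{s,i}b_s(\theta))$. Let $\zeta=4R^2\log(2m|\mathcal N|/\delta)$. Apply \eqref{eq:mart} to $\pm b_s(\theta)$ with $\lambda=1/(2R^2)$. With probability at least $1-\delta$, for all $i,t,\theta$,
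\[
\frac12\sum_{s<t}b_s(\theta)^2-\zeta\le\mathcal L_t(\theta)\le\frac32\sum_{s<t}b_s(\theta)^2+\zeta .
\]
The net point nearest to $\theta_i^*$ has $\sum_sb_s^2\le L_\mu^2$. Hence the minimizer satisfies $\sum_{s<t}b_s(\hat\theta_{t,i})^2\le3L_\mu^2+4\zeta$. Since $|b_s(\theta)|\ge c_\mu|x_s^\top(\theta-\theta_i^*)|$ and $\|\hat\theta_{t,i}-\theta_i^*\|_2\le2S$, we get $\|\hat\theta_{t,i}-\theta_i^*\|_{V_{t,0}}\le\beta/L_\mu$. By Cauchy--Schwarz, the widths are valid.

\paragraph{Step 3: Summation.}
The arm $X_t$ has the largest width in $\SX_t$, and a chain starting at $i$ has at most $i$ terms. Lemma~\ref{lem:chain} therefore gives $|\Delta_i(X_{t+1})|\le4W_i\beta\|x_t\|_{V_{t,0}^{-1}}$. The first round costs at most $2U$. Cauchy--Schwarz and \eqref{eq:ell} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}
\paragraph{Proof roadmap.}
We bound the total score and verify the online confidence widths. We then show that the score controls each chain of Lemma~\ref{lem:chain} with the factor $\Gamma_i$. We may assume $T_1<T$, and we condition on a warm start for which \eqref{eq:tail} holds.

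\paragraph{Step 1: The total score.}
Let $\Sigma=V_{1,i}^{-1/2}\big(\sum_tx_tx_t^\top\big)V_{1,i}^{-1/2}$. Its diagonal block on $\ker Q_i$ has dimension $k$ and trace at most $T$. Its other diagonal block has trace at most $T/(1+T/k)\le k$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus $\log\det(I+\Sigma)\le k\log(1+T/k)+k\le k\ell$. By \eqref{eq:ell},
\begin{equation}\label{eq:pot}
\sum_t\|x_t\|^2_{V_{t,i}^{-1}}\le2k\ell,\qquad
\sum_ts_t(X_t)\le\frac kp\,2p\ell+\sum_{j=1}^m\frac{2k\ell}j\le2k\ell(2+\log m).
\end{equation}

\paragraph{Step 2: Online confidence bound.}
This is the usual analysis of the online Newton step. Fix $i$ and omit it from the notation. Put
\[
a_t=x_t^\top(\hat\theta_t-\theta^*),\qquad g_t=(\hat y_t(X_t)-y_t)x_t,\qquad \Phi_t=\|\hat\theta_t-\theta^*\|^2_{V_t}.
\]
The update \eqref{eq:ons} projects $\hat\theta_t-c_\mu^{-1}V_{t+1}^{-1}g_t$, in the $V_{t+1}$-norm, onto a convex set that contains $\theta^*$. Also $g_t^\top(\hat\theta_t-\theta^*)\ge c_\mu a_t^2-\eta_ta_t$. Therefore
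\begin{align*}
\Phi_{t+1}&\le\Phi_t+a_t^2-\frac2{c_\mu}g_t^\top(\hat\theta_t-\theta^*)+\frac1{c_\mu^2}\|g_t\|^2_{V_{t+1}^{-1}}\\
&\le\Phi_t+\Big(\frac2{c_\mu}\eta_ta_t-a_t^2\Big)+\frac{(2U+R)^2}{c_\mu^2}\|x_t\|^2_{V_t^{-1}} .
\end{align*}
Apply \eqref{eq:mart} with $\lambda=c_\mu/R^2$. With probability at least $1-\delta/m$, all partial sums of the terms in parentheses are at most $2R^2c_\mu^{-2}\log(m/\delta)$. By \eqref{eq:tail}, $\Phi_1\le S^2+TS_{\perp,i}^2/k$. Using \eqref{eq:pot}, we obtain $\Phi_t\le\beta_i^2/L_\mu^2$ for all $t$. By a union bound over $i$, the widths are valid with probability at least $1-\delta$.

\paragraph{Step 3: From chains to scores.}
Let $Z\in\SX_t$, and let $i=j_0>\dots>j_h=1$. Then $j_l\le i-l$, so Cauchy--Schwarz gives
\[
\sum_lw^l\|z\|_{V_{t,j_l}^{-1}}\le\Big(\sum_{l=0}^{i-1}(i-l)w^{2l}\Big)^{1/2}\sqrt{s_t(Z)} .
\]
If $w\le1$, the sum in parentheses is at most $iW_i$. If $w\ge1$, it is at most $\sum_{0\le l\le l'<i}w^{l+l'}\le W_i^2$. In both cases it is at most $W_i^2\max\{1,i/W_i\}$.

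Since $V_{t,j}\succeq V_{t,0}$, we also have
\[
\sum_lw^l\|z\|_{V_{t,j_l}^{-1}}\le W_i\|z\|_{V_{t,0}^{-1}}\le W_i\sqrt{p/k}\,\sqrt{s_t(Z)} .
\]
Now $\beta_j\le\beta_i$ for $j\le i$, and $s_t(Z)\le s_t(X_t)$. The smaller of the two bounds thus gives
\[
\sum_lw^lc_{t,j_l}(Z)\le\Gamma_i\beta_i\sqrt{s_t(X_t)}.
\]

\paragraph{Step 4: Summation and parameter choice.}
Use Step~3 for $Z=X_{t+1}$ and $Z=X_*$ in Lemma~\ref{lem:chain}. This yields $|\Delta_i(X_{t+1})|\le4\Gamma_i\beta_i\sqrt{s_t(X_t)}$. The warm start and the following round cost at most $2U(T_1+1)$. Cauchy--Schwarz and \eqref{eq:pot} prove the inequality in \eqref{eq:general}. Its asymptotic form follows from $\beta_i=\tO(\sqrt k+S_{\perp,i}\sqrt{T/k})$. For the Stein warm start, $T_1$ and $S_{\perp,i}T$ are both $O(\sqrt{AT})$, which gives \eqref{eq:new}. \qed

\section{Proof of Theorem~\ref{thm:probe}}
\paragraph{Proof roadmap.}
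We control the probing error in operator norm. A skeleton factorization, of the kind used by \citet{GTZ97}, then expresses the tail in \eqref{eq:tail} as a product of two such errors.

\paragraph{Step 1: Probing error.}
\begin{lem}\label{lem:probe}
Fix an objective and an $a\times b$ array of pairs of unit vectors, with $a\le d_1$ and $b\le d_2$. Probe each pair with $n\ge\min\{a,b\}\iota$ samples. With probability at least $1-\delta/(3m)$, the error matrix $E$ satisfies $\|E\|_\op\le C\rho^{-1}\sqrt{d\iota/n}$.
\end{lem}
\paragraph{Proof.}
The derivative of $\mu_i^{-1}$ is Lipschitz. So each entry of $\rho E$ equals $\bar\eta/\mu_i'(\rho u^\top\Theta_i^*v)+O(\bar\eta^2)$, where $\bar\eta$ is the average noise of that probe. Write $\rho E=F+F'$ accordingly.

For fixed unit vectors $\alpha,\gamma$, the quantity $\alpha^\top F\gamma$ is a sum of noise variables whose squared weights add up to at most $1/(c_\mu^2n)$. The norm $\|F\|_\op$ is at most twice the maximum of $\alpha^\top F\gamma$ over $1/4$-nets of the two spheres, which give at most $9^d$ pairs. By Azuma's inequality, $\|F\|_\op\le C\sqrt{(d+\iota)/n}$ except with probability $e^{-\iota}$.

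Azuma's inequality also gives $\bar\eta^2\le2R^2\iota/n$ for all entries, except with probability $2pe^{-\iota}$. Then $\|F'\|_F\le C\sqrt{ab}\,\iota/n\le C\sqrt{d\iota/n}$. Finally, $(2p+1)e^{-\iota}\le\delta/(3m)$. \qed

\paragraph{Step 2: Tail control.}
Apply Lemma~\ref{lem:probe} to the three arrays of each objective, conditionally on the data collected before each array. For the first array, $n_0\ge d\iota$ when $C_0\ge S^2$, because $\rho D_{rr}\le S$. All $3m$ bounds hold with probability at least $1-\delta$.

Fix $i$, write $\Theta=\Theta_i^*$, and drop the index from the other matrices. For large $C_0$ we have $\|\widetilde\Theta-\Theta\|_\op\le D_{rr}/4$. By Weyl's inequality, $H=\widetilde U^\top\Theta\widetilde V$ satisfies
\[
\sigma_r(H)\ge\sigma_r(\widetilde\Theta)-D_{rr}/4\ge D_{rr}/2 .
\]
Factor $\Theta=P_1P_2^\top$, where $P_1$ and $P_2$ have $r$ columns. Since $H$ is invertible, so are $\widetilde U^\top P_1$ and $P_2^\top\widetilde V$. It follows that
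\[
\Theta=(\Theta\widetilde V)H^{-1}(\widetilde U^\top\Theta).
\]
Let $E_1$ and $E_2$ be the errors in the estimates of $\Theta\widetilde V$ and $\widetilde U^\top\Theta$. By construction, $\widehat U_\perp^\top(\Theta\widetilde V+E_1)=0$ and $(\widetilde U^\top\Theta+E_2)\widehat V_\perp=0$. Hence
\[
\widehat U_\perp^\top\Theta\widehat V_\perp=\widehat U_\perp^\top E_1H^{-1}E_2\widehat V_\perp .
\]
This matrix has rank at most $r$. Its Frobenius norm is therefore at most
\[
\frac{2\sqrt r}{D_{rr}}\|E_1\|_\op\|E_2\|_\op\le\frac{Cdr\kappa\iota}{n_i}\le C\,i\,dr\,\iota\sqrt{\kappa/T}=:S_{\perp,i}.
\]

\paragraph{Step 3: Completion of the proof.}
The warm start has length
\[
T_1=pn_0+dr\sum_{i=1}^mn_i=\tO\Big(\frac{pd}{\rho^2D_{rr}^2}+mkr+k\sqrt{\kappa T}\Big).
\]
Insert $T_1$ and $S_{\perp,i}$ into \eqref{eq:general}, and use $\kappa\ge1/S$. For the last claim, let $w\ge2$. If $i\le1+\log_2T$, the factor $i$ is logarithmic. Otherwise $\Gamma_i\ge T$, and the trivial bound $R_i(T)\le2UT$ suffices. \qed

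\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{Proof roadmap.}
We split the objectives into $G$ groups of size $h$ and give each group its own arms. Deciding whether these arms beat a default arm by a margin of order $\eps$ takes $\widetilde\Omega(k^2/\eps^2)$ pulls. Alternating offsets amplify the margin to $\eps W_h$. One long group then produces the factor $W_i$, and many short groups produce $W_i\sqrt{\chi_i}$.

\paragraph{Step 1: The instances.}
Let $Gh\le m$, $(G+1)r\le d_1$, $\varsigma\in\{\pm1\}$ and $\eps>0$. Put
\[
n=\lfloor(r(d_2-r)-1)/2\rfloor\ge rd_2/8\ge k/16,\qquad q=\lceil\log_2n\rceil+4 .
\]
We require
\begin{equation}\label{eq:small}
\eps(W_h+2q^2)\le1/8,\qquad 2^{13}q^4\eps^2B_1\le n .
\end{equation}
Let $\mathcal P_+\subset\R^2$ consist of the $q$ unit vectors at angles $2\pi j/q$, and let $\mathcal P_-$ be its rotation by $\pi/q$. Define $\sigma$, $b$ and $b_l$ by
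\[
\sigma n\big(1-\cos(\pi/q)\big)=4\eps,\qquad b=\sigma n-2\eps,\qquad b_l=\varsigma(-1)^{h-l}\eps W_l\quad(l\in[h]).
\]
Since $2/q^2\le1-\cos(\pi/q)\le1$, we have $0\le b\le\sigma n\le2\eps q^2$.

Let $J=r^{-1/2}(I_r\ \ 0)\in\R^{r\times d_2}$. Fix a linear isometry $(a,v)\mapsto[a;v]$ from $\R\times(\R^2)^n$ into the $r\times d_2$ matrices whose first $r$ columns vanish. For $0\le g\le G$, let $E_g\in\R^{d_1\times r}$ consist of columns $gr+1,\dots,gr+r$ of the identity. The arm set consists of
\begin{itemize}
\item the centered Frobenius ball of radius $1/8$;
\item the default arm $X^0=\frac12E_0J$;
\item for each $g\in[G]$, the \emph{$g$-arms} $X^{g,u}=X^0+\frac12E_g[1;u/\sqrt n]$ with $u\in\mathcal P_+^n$.
\end{itemize}
All arms have norm at most $1$. Group $g$ has a hidden vector $v_g\in\mathcal P_+^n\cup\mathcal P_-^n$. Objective $(g-1)h+l$ has the parameter
\[
\Theta_{g,l}=(E_0+E_g)\big(J+2[b_l-b;0]\big)+Z_g,\qquad Z_g=2(E_0+E_g)[0;\sigma\sqrt n\,v_g].
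\]
The remaining objectives have the parameter $E_0J$ and no noise. Every parameter has rank $r$, has $\sigma_r\ge r^{-1/2}$, and has a column space that does not depend on the hidden vectors. By \eqref{eq:small},
\[
\|\Theta_{g,l}\|_F^2=2+8(b_l-b)^2+8\sigma^2n^2\le4,\qquad \|Z_g\|_F=\sqrt8\,\sigma n\le1/2 .
\]
When $X$ is played, draw independent signs $Y_g\in\{\pm1\}$ with means $\langle X,Z_g\rangle$. The $l$-th objective of group $g$ returns $Y_g+\langle X,\Theta_{g,l}-Z_g\rangle$. The noise is bounded by $2$, and the rewards reveal nothing beyond the signs.

Under the law $P_0$, the $v_g$ are independent and uniform on $\mathcal P_-^n$. The law $P_g$ is the same, except that $v_g$ is uniform on $\mathcal P_+^n$.

\paragraph{Step 2: Gaps and the trade-off condition.}
In the $l$-th objective of group $g$, the arm $X^{g,u}$ has mean $\frac12+f_g(u)+b_l$, where $f_g(u)=\sigma\langle u,v_g\rangle-b$. All other arms outside the ball have mean $\frac12$. Moreover, $\max_uf_g(u)$ equals $2\eps$ if $v_g\in\mathcal P_+^n$, and equals $-2\eps$ if $v_g\in\mathcal P_-^n$.

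We claim that $X_*=X^0$ under $P_0$, that $X_*=X^{g,v_g}$ under $P_g$, and that Assumption~\ref{a:trade} holds. Measure gaps from the claimed optimum. Its means are at least $3/8$ and the means of ball arms are at most $1/4$, so all gaps of ball arms are at least $1/8$.

For any other arm, the gap vector consists of $G$ blocks followed by zeros. Each block is a nonnegative constant, or has the form $(a+b_l)_{l\le h}$ or $(a-b_l)_{l\le h}$ with $a\ge2\eps$. A block of the last two forms starts with an entry of at least $\eps$. So the first nonzero gap is positive, which proves optimality. As $\Delta_1\ge0$, nonnegative gaps satisfy Assumption~\ref{a:trade}. A negative gap equals $a-\eps W_l$ with $l\ge2$, and it is preceded by the gap $a+\eps W_{l-1}$. Since $W_l=1+wW_{l-1}$,
\[
\eps W_l-a\le w\eps W_{l-1}\le w(a+\eps W_{l-1}).
\]
Hence all these instances belong to $\mathcal C$.

\paragraph{Step 3: The cost of testing a group.}
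Let $N_g$ count the pulls of $g$-arms, and let $N_\circ$ count the pulls of ball arms.

\begin{lem}\label{lem:test}
If $P_0(N_g\le T/2)\ge3/4$ and $P_g(N_g\le T/2)\le1/4$, then $\E_0N_g\ge n^2/(2^9q^4\eps^2)$.
\end{lem}
\paragraph{Proof.}
Let $N^*=1/(32\sigma^2)\ge n^2/(2^7q^4\eps^2)$. Stop the interaction just before any pull that would make the running value of $N_g+nN_\circ$ exceed $N^*$. We show that the laws of the stopped transcript under $P_0$ and $P_g$ are within total variation distance $1/8$.

Change the laws of the $n$ planar components of $v_g$ one at a time. Call the current component $v$. Condition on all other hidden components and on the random seed of the policy. In round $t$, the mean of $Y_g$ is $m_t+\langle\alpha_t,v\rangle$, where $|m_t|\le1/2$. Here $\|\alpha_t\|_2=\sigma$ for a $g$-arm, $\|\alpha_t\|_2\le\sigma\sqrt n$ for a ball arm, and $\alpha_t=0$ otherwise. Set $\alpha_t=0$ after stopping. Then $\sum_t\|\alpha_t\|_2^2\le\sigma^2N^*=1/32$.

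Let $Q$ be the law of the stopped transcript for $v=0$, and put $\xi_t=Y_{g,t}/(1+m_tY_{g,t})$. Under $Q$, the $\xi_t$ are martingale differences with conditional variance $1/(1-m_t^2)\le2$. The likelihood ratio of $v$ against $Q$ is
\[
\prod_t\big(1+\langle\alpha_t,v\rangle\xi_t\big)=\sum_{s\ge0}M_{s,T}(v),
\]
where $M_{0,t}=1$, $M_{s,0}=0$ for $s\ge1$, and $M_{s,t}=M_{s,t-1}+M_{s-1,t-1}\langle\alpha_t,v\rangle\xi_t$. Each $M_{s,\cdot}$ is a martingale. Orthogonality of increments and Doob's inequality give
\[
\E_QM_{s,T}^2\le\frac1{16}\E_Q\max_tM_{s-1,t}^2\le\frac14\E_QM_{s-1,T}^2 .
\]
Thus $\E_Q|M_{s,T}(v)|\le2^{-s}$ for every unit vector $v$.

For a fixed transcript, $M_{s,T}(v)$ is a trigonometric polynomial of degree at most $s$ in the angle of $v$. Its averages over $\mathcal P_+$ and $\mathcal P_-$ therefore agree for $s<q$. One change thus costs at most $\sum_{s\ge q}2^{-s}=2^{1-q}$ in total variation, and all $n$ changes cost at most $1/8$.

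The event $\{N_g\le T/2,\ N_g+nN_\circ\le N^*\}$ is determined by the stopped transcript. Hence
\[
\tfrac34\le\tfrac14+\tfrac18+P_0(N_g+nN_\circ>N^*),
\]
and so $\E_0N_g+n\E_0N_\circ\ge3N^*/8$. Ball arms have $\Delta_1\ge1/8$, so $\E_0N_\circ\le8B_1$. By \eqref{eq:small}, $n\E_0N_\circ\le N^*/8$. Therefore $\E_0N_g\ge N^*/4$. \qed

\paragraph{Step 4: Parameter choices.}
We may assume $B_1\le\Gamma_ik\sqrt T$, since otherwise both claims follow from $B_i\ge B_1$. Both choices below have $h\le i$ and $\eps\le8\Gamma_ik/\sqrt T$. As $W_h\le\Gamma_i$ and $q=O(\log k)$, the hypothesis $T\ge C(\Gamma_ik)^6$ then implies \eqref{eq:small}.

\emph{One group.} Take $G=1$, any $h\le i$, $\varsigma=-1$ and $\eps=8B_1/T$. Under $P_0$, every $1$-arm has $\Delta_1\ge\eps$. Under $P_1$, every arm that is not a $1$-arm has $\Delta_1\ge\eps$. Markov's inequality gives the hypotheses of Lemma~\ref{lem:test}. Under $P_0$, all gaps in objective $h$ are nonnegative, and those of $1$-arms are at least $\eps W_h$. Thus $B_h\ge\eps W_h\E_0N_1$, which gives
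\begin{equation}\label{eq:one}
B_1B_h\ge\frac{W_hn^2T}{2^{12}q^4}.
\end{equation}
If $\chi_i<16$, then $\Gamma_i\le4W_i$, and the choice $h=i$ proves the theorem.

\emph{Many groups.} Let $\chi_i\ge16$. Then $i\ge16W_i$, so $w<1$. It suffices to prove the second claim, because multiplying it by the bound on $B_1$ from \eqref{eq:one} with $h=1$ gives the first. We may therefore assume $B_i\le\Gamma_ik\sqrt T$. Take
\[
h=\lceil W_i\rceil,\qquad G=\lfloor\chi_i/2\rfloor\ge8,\qquad\varsigma=1,\qquad\eps=\frac{8B_i}{W_hT}.
\]
Then $Gh\le\chi_iW_i\le i$ and $G+1\le p/k\le d_1/r$. Also $W_i\le W_h+w^hW_i\le W_h+hw^h\le2W_h$.

Choose $g$ with $\E_0N_g\le T/G$. Then $P_0(N_g>T/2)\le1/4$. Under $P_g$, all gaps in objective $gh$ are nonnegative, and every arm that is not a $g$-arm has gap at least $\eps W_h$. Since $B_{gh}\le B_i$, we get $P_g(N_g\le T/2)\le1/4$. Lemma~\ref{lem:test} now gives $T/G\ge n^2/(2^9q^4\eps^2)$, that is,
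\[
B_i^2\ge\frac{GW_h^2n^2T}{2^{15}q^4}.
\]
The inequalities $G\ge\chi_i/4$, $W_h\ge W_i/2$ and $n\ge k/16$ complete the proof. \qed

\section{Proof of Theorem~\ref{thm:rankone}}
\paragraph{Proof roadmap.}
The arms come from a random code. Only a few neighbors of the optimal arm carry a strong signal, and any $q$ of them nearly identify it. A counting argument shows that the other arms reveal too little to locate $q$ neighbors.

\paragraph{Step 1: The code.}
Put
\[
q=\big\lfloor\sqrt{n/(128\log T)}\big\rfloor\ge1,\qquad K=T^{8q},\qquad\tau=2^{14}\log T .
\]
Then $K^q\le e^{n/16}$, and the hypotheses force $n\ge128$. Given $u_1,\dots,u_K\in\{\pm n^{-1/2}\}^n$, call $a\ne b$ \emph{neighbors} if $\langle u_a,u_b\rangle^2>\tau/n$.

\begin{lem}\label{lem:code}
The vectors can be chosen so that $\langle u_a,u_b\rangle^2\le1/2$ for all $a\ne b$, and so that any $q$ distinct indices have fewer than $q$ common neighbors.
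\end{lem}
\paragraph{Proof.}
Draw the vectors independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $K^2e^{-n/4}\le e^{-n/8}$.

For a set $A$ of $q$ indices, let $U_A$ have the columns $u_a$, $a\in A$. Hoeffding's inequality on $1/4$-nets of the two spheres gives $\Pr(\|U_A\|_\op>8)\le9^{2n}e^{-8n}$. So $\|U_A\|_\op\le8$ for all $A$, except with probability $e^{-3n}$.

Condition on one $U_A$ with $\|U_A\|_\op\le8$. If $b\notin A$ is a common neighbor of $A$, then $\|\sqrt n\,U_A^\top u_b\|_2^2>q\tau$. Hoeffding's inequality on a $1/2$-net of the unit sphere of $\R^q$ bounds the probability of this event by $5^qe^{-q\tau/512}\le K^{-3}$. These events are conditionally independent over $b$. A union bound over $A$ and over sets of $q$ further indices costs at most $K^{2q}K^{-3q}$. The three failure probabilities sum to less than $1$. \qed

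\paragraph{Step 2: The instances.}
The arms are the matrices $u_au_a^\top$ together with the centered Frobenius ball of radius $1/n$. Let $\gamma=\sqrt{q/T}$ and $\eps=n\gamma/\tau\le1$. Instance $a$ has $\Theta^*=\eps u_au_a^\top$ and rewards in $\{\pm1\}$. Denote its law by $P_a$. Because of the ball, Assumption~\ref{a:stein} holds with $M=\pi^2n^4$ and $D_{rr}=\eps$.

Every arm other than $a$ has gap at least $\eps/2$. Every arm other than $a$ and its neighbors has mean in $[-\gamma,\gamma]$. The means of the code arms lie in $\{\eps(j/n)^2:0\le j\le n\}$.

\paragraph{Step 3: Counting and change of measure.}
Let $\zeta$ be the first round in which the policy pulls either $a$ or a $q$-th distinct neighbor of $a$. If $\zeta\le T$, define the \emph{label} of the run to consist of $\zeta$, the earlier rounds in which a new neighbor was pulled, and the means of those neighbors. There are at most $T(1+T(n+1))^{q-1}\le T^{2q}$ labels.

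Fix a label $\omega$, and consider transcripts that end with the choice of an arm in the round $\zeta$ specified by $\omega$. Let $\mathcal E_{a,\omega}$ be the set of such transcripts that have label $\omega$ in instance $a$. For a transcript in $\mathcal E_{a,\omega}$, either the last arm is $a$, or the last arm and the arms pulled in the listed rounds are $q$ distinct neighbors of $a$. By Lemma~\ref{lem:code}, each transcript lies in $\mathcal E_{a,\omega}$ for at most $q$ values of $a$.

We define two auxiliary laws on these transcripts, again with rewards in $\{\pm1\}$. In both, an arm pulled in a listed round becomes \emph{marked} and takes the listed mean from that round on. Under $Q_\omega$, unmarked arms have mean $0$. Under $P_{a,\omega}$, they have their mean in instance $a$, clipped to $[-\gamma,\gamma]$.

The law $Q_\omega$ does not depend on $a$, so $\sum_aQ_\omega(\mathcal E_{a,\omega})\le q$. The laws $P_{a,\omega}$ and $P_a$ agree on $\mathcal E_{a,\omega}$. Under $Q_\omega$, each one-round likelihood ratio has conditional second moment at most $1+\gamma^2$. Hence
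\[
\E_{Q_\omega}\Big(\frac{dP_{a,\omega}}{dQ_\omega}\Big)^2\le(1+\gamma^2)^T\le e^q .
\]
By Cauchy--Schwarz, $P_a(\mathcal E_{a,\omega})\le e^{q/2}Q_\omega(\mathcal E_{a,\omega})^{1/2}$. Averaging over $a$ with Jensen's inequality and summing over labels gives
\[
\frac1K\sum_aP_a(\zeta\le T)\le T^{2q}e^{q/2}\sqrt{q/K}=T^{-2q}e^{q/2}\sqrt q\le\frac12 .
\]

\paragraph{Step 4: Completion of the proof.}
In some instance $a$, the policy never pulls the optimal arm with probability at least $1/2$. Its expected regret in that instance is at least
\[
\frac{\eps T}4=\frac{n\sqrt{qT}}{4\tau}\ge c\Big(\frac n{\log T}\Big)^{5/4}\sqrt T .
\]
This proves Theorem~\ref{thm:rankone}. \qed

\end{document}
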